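\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\mZ{\mathbb{Z}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\bP{\mathbf{P}}
\def\bJ{\mathbf{J}}
\def\one{\mathbf{1}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}
\def\fB{\mathfrak{B}}
\def\veps{\varepsilon}

\begin{document}

\title{Heavy-tailed invariant states of stable translation invariant networks of linear quantum stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable translation invariant network of linear quantum stochastic systems on $\mZ^\nu$, driven by vacuum fields, is known to approach a Gaussian invariant state if its initial second moments form a bounded operator. We determine how far this moment condition can be relaxed for spatially homogeneous states. For exponentially decaying couplings, a finite logarithmic moment of order $\nu$ suffices, and no smaller order does. In every dimension, we construct a stable physically realizable network with superexponentially decaying couplings and a continuum of homogeneous non-Gaussian invariant states having all logarithmic moments of order less than $\nu$. The matrix exponential which governs the evolution acts on these states by absolutely convergent series. If solutions are only required to have an absolutely convergent drift, then any stable finite range network acquires such invariant states, possibly with heavier tails, and homogeneous oscillations of every period, under a suitable arbitrarily small and arbitrarily fast decaying Hamiltonian perturbation. In contrast, for a stable finite range network, every homogeneous trajectory with tight one-site distributions converges to the Gaussian state. This is proved without further assumptions for $\nu=1$, and for trajectories of at most exponential growth in time for $\nu\geqslant 2$.
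\end{abstract}

\noindent\emph{Keywords:} Linear quantum stochastic network; translation invariance; invariant state; logarithmic moment; nonuniqueness.

\noindent AMS Subject Classification: 81S22, 81S25, 37L40, 47B35, 60G60, 93E15.

\section{Introduction}

Periodic arrays of identical open quantum systems provide models for optical lattices and quantum metamaterials. Their long-term performance is usually evaluated in a steady state. This is justified if dissipation erases the initial condition, so that the steady state is determined by the energy and coupling parameters alone.

For networks of open quantum harmonic oscillators, described by the Hudson--Parthasarathy calculus \cite{HP}, the second-moment dynamics were studied in \cite{VP14,SVP}. Vladimirov and Petersen \cite[Section 5]{VP} proved that a stable network on $\mZ^\nu$ with vacuum inputs converges to a unique Gaussian invariant state, provided the initial state is \emph{proper}, that is, its matrix of second moments is bounded on $\ell^2$. Their risk-sensitive cost rates and tail bounds are computed in this Gaussian state.

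A stable oscillator with finitely many modes needs no moment condition. An infinite network needs some restriction, because its drift can vanish on displacements which grow exponentially along the lattice. Such displacements break the translational symmetry. One may therefore expect that uniqueness survives for \emph{homogeneous} (spatially translation invariant) states, whatever their tails are. We show that this is false, and find the order of moment at which it fails.
\begin{itemize}
\item For exponentially decaying couplings, properness of a homogeneous state can be replaced with a finite logarithmic moment of order $\nu$ (Theorem~\ref{th:log}). Our main result is the matching lower bound. There is a stable network with superexponentially decaying couplings whose evolution, given by the same formula as in \cite{VP}, fixes a continuum of homogeneous states with logarithmic moments of all orders below $\nu$ (Theorem~\ref{th:main}).

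\item For solutions with an absolutely convergent drift, no rate of decay restores uniqueness. Any stable finite range network has an arbitrarily small and arbitrarily fast decaying perturbation whose homogeneous invariant states are dense among all homogeneous random displacements of its Gaussian state (Theorem~\ref{th:dense}).

\item For stable finite range networks, tightness of a homogeneous trajectory implies convergence to the Gaussian state (Theorem~\ref{th:fin}). If $\nu\geqslant2$, we also assume at most exponential growth in time at one site, which holds in both constructions above.
\end{itemize}

Several ingredients have classical precedents. Gaussian Gibbs measures are described through random shifts by solutions of a homogeneous linear equation \cite[Chapter 13]{G}. Logarithmic moments of order $\nu$ appear in the theory of spatial ARMA equations \cite{Dr}, and the proof of Theorem~\ref{th:log} is a standard Borel--Cantelli argument. Homogeneous random solutions of an equation which has only trivial bounded solutions go back to Weiss's measurable entire functions \cite{W}. For the lattice Laplacian, the opposite holds: homogeneous random harmonic functions are constant, by Buhovsky, Logunov, Malinnikova and Sodin \cite{BLMS} in the plane and by Bou-Rabee \cite{BR} in higher dimensions. The paper \cite{BR} uses the fact that a solution of a finite range equation, multiplied by a polynomial, is annihilated by a power of the operator. We use this device together with the dimension count of the polynomial method (see, for example, \cite{Dv}) and, as in \cite{BLMS}, the Remez inequality. We claim no novelty for these tools or their time-independent consequences. What Theorem~\ref{th:fin} adds is the treatment of continuous time, where a polynomial cannot be made to vanish just on the intervals on which the solution is large. Our examples show that this lattice rigidity can be destroyed by arbitrarily weak couplings of infinite range. They use hierarchies of periodic patterns, as in the Toeplitz sequences of \cite{JK}.

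The material is arranged as follows. Section~\ref{sec:net} describes the networks and their dynamics in the absence of moments. Section~\ref{sec:log} gives the sufficient condition, and Section~\ref{sec:main} proves that its order is optimal. Section~\ref{sec:dense} treats perturbations of finite range networks, and Section~\ref{sec:fin} treats these networks themselves. Section~\ref{sec:conc} concludes. Appendices~\ref{app:poly} and \ref{app:fin} contain the proof of Theorem~\ref{th:fin}.

\section{Network Dynamics Without Moment Assumptions}
\label{sec:net}

For $\ell\in\mZ^\nu$, let $|\ell|$ be the maximum norm. We use the cubes $K_r:=\{\ell:|\ell|\leqslant r\}$ and, for odd $L$, the cubes $Q_L:=K_{(L-1)/2}$, whose translates by $L\mZ^\nu$ tile the lattice. A function is $L$-periodic if it is invariant under $L\mZ^\nu$. A block Toeplitz matrix $A=(A_{j-k})_{j,k\in\mZ^\nu}$ is identified with the convolution kernel $(A_\ell)$, and we use the submultiplicative norms
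$$
\|A\|_{1,\beta}:=\sum_{\ell\in\mZ^\nu}\re^{\beta|\ell|}\|A_\ell\|,\qquad \|A\|_1:=\|A\|_{1,0}.
$$
The kernel decays \emph{exponentially} if $\|A\|_{1,\beta}<\infty$ for some $\beta>0$, and \emph{superexponentially} if this holds for all $\beta$.

As in \cite{VP}, each site carries a vector $X_j$ of $n$ self-adjoint variables with $[X_j,X_k^\rT]=2i\delta_{jk}\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. The vector $X:=(X_j)$ obeys the quantum stochastic differential equation (QSDE)
\begin{equation}
\label{dX}
\rd X=AX\rd t+B\rd W,\qquad A=2\Theta(R+M^\rT JM),\qquad B=2\Theta M^\rT.
\end{equation}
Here, $W$ consists of independent quantum Wiener processes in the vacuum state, and $J:=\bJ\otimes I$ with $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The energy matrix $R=R^\rT$ and the coupling matrix $M$ are real, block Toeplitz and absolutely summable, while $\Theta$ and $J$ act sitewise. This parameterisation makes the network physically realizable.

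The network is \emph{stable} if $\sum_\ell\re^{-i\ell^\rT\sigma}A_\ell$ is Hurwitz for every $\sigma\in\mR^\nu$. By Wiener's lemma, the spectrum of $A$ in the algebra of summable kernels is the union of the spectra of these matrices. Hence stability implies
\begin{equation}
\label{decay}
\lim_{t\to\infty}\|\re^{tA}\|_1=0.
\end{equation}

A \emph{state} is a consistent family of density operators for the finite fragments of the network. It is specified by its quasi-characteristic function (QCF) $\phi(u):=\bE\re^{iu^\rT X}$ on finitely supported real $u$. For proper initial states, it is shown in \cite[Appendix C]{VP} that
\begin{equation}
\label{phit}
\phi(t,u)=\phi(0,\re^{tA^\rT}u)\,\re^{-\frac12u^\rT E(t)u},\qquad
E(t):=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s.
\end{equation}
For a stable network, this converges to the Gaussian QCF $\phi_*(u):=\re^{-\frac12u^\rT Pu}$, where $P:=E(\infty)$.

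In order to dispense with moments, we pass to commuting variables, as in a heterodyne measurement. Let $\zeta$ be an independent auxiliary array with $[\zeta_j,\zeta_k^\rT]=-2i\delta_{jk}\Theta$ in the zero-mean Gaussian product state with real covariance $\|\Theta\|I$. For a proper state, the variables
$$
x(t):=X(t)-\int_0^t\re^{(t-s)A}B\rd W(s)+\re^{tA}\zeta=\re^{tA}(X(0)+\zeta)
$$
commute at all sites and times. They form a classical random solution of $\dot x=Ax$, and (\ref{phit}) becomes
\begin{equation}
\label{traj}
\phi(t,u)=\exp\Big(\frac12\|\Theta\|\,|\re^{tA^\rT}u|^2-\frac12u^\rT E(t)u\Big)\,\bM\re^{iu^\rT x(t)}.
\end{equation}
Here and below, $\bM$ and $\bP$ denote classical expectation and probability. The relation (\ref{traj}) involves no moments of $x$.

\begin{definition}
\label{def:traj}
A \emph{trajectory} is a family of states $\phi(t,\cdot)$, $t\geqslant0$, together with a classical random field $x$ with continuous paths, such that (\ref{traj}) holds and, almost surely (a.s.), for all $j$ and $t$,
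$$
\sum_k\|A_{j-k}\|\max_{0\leqslant s\leqslant t}|x_k(s)|<\infty,\qquad
x_j(t)=x_j(0)+\int_0^t\sum_kA_{j-k}x_k(s)\rd s.
$$
It is \emph{homogeneous} if the law of $x$ is invariant under lattice translations. It is \emph{canonical} if $x_j(t)=\sum_k(\re^{tA})_{j-k}x_k(0)$, with the series converging absolutely a.s. An \emph{invariant state} is the value of a trajectory along which $\phi(t,\cdot)$ is constant.
\end{definition}

The initial state determines the law of $x(0)$, so it has at most one canonical trajectory. Whenever the above series converge, the right-hand side of (\ref{traj}) coincides with that of (\ref{phit}), where $\phi(0,v)$ is understood as the limit of $\phi(0,v\one_{K_r})$ as $r\to\infty$. It is then a QCF by the quantum Bochner criterion \cite{Ho}: twisted positive definiteness passes to this limit, the Gaussian factor is the QCF of the field term, and continuity in $u$ is seen from (\ref{traj}). Thus canonical trajectories extend the evolution in \cite{VP} without changing its formula.

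Our examples have the following form. Let $X^*$ solve (\ref{dX}) in the invariant Gaussian state, and let $\xi$ be an independent classical random solution of $\dot\xi=A\xi$ in the sense of Definition~\ref{def:traj}. Then $X^*+\xi$ is an operator solution of (\ref{dX}) with the same commutation relations, and
\begin{equation}
\label{disp}
\phi(t,u)=\phi_*(u)\,\bM\re^{iu^\rT\xi(t)}.
\end{equation}
This is a trajectory with $x(t)=\re^{tA}g+\xi(t)$, where $g$ is an independent zero-mean Gaussian field with covariance $P+\|\Theta\|I$. Indeed, $\re^{tA}P\re^{tA^\rT}+E(t)=P$, and all the series involving $g$ converge absolutely in mean.

\section{A Sufficient Logarithmic Moment Condition}
\label{sec:log}

A homogeneous state has a \emph{logarithmic moment of order} $\alpha>0$ if $\bE(\ln^+|Y|)^\alpha<\infty$ for each of the $n$ entries $Y$ of $X_0$. Each entry of $x_0(0)$ is distributed as the corresponding $Y$ plus an independent Gaussian variable. The condition is therefore equivalent to $\bM(\ln^+|x_0(0)|)^\alpha<\infty$.

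\begin{theorem}
\label{th:log}
Suppose the network is stable and $A$ decays exponentially. Then every homogeneous initial state with a logarithmic moment of order $\nu$ has a canonical trajectory, and $\phi(t,u)\to\phi_*(u)$ along it for every finitely supported $u$.
\end{theorem}

\begin{proof}
By (\ref{decay}), $\|\re^{\tau A}\|_1<1$ for some $\tau>0$. By dominated convergence, there is $\beta>0$ with $\|A\|_{1,\beta}<\infty$ and $\|\re^{\tau A}\|_{1,\beta}<1$. Hence $\|\re^{tA}\|_{1,\beta}\to0$. Homogeneity gives
$$
\sum_k\bP\big(\ln^+|x_k(0)|>\beta|k|\big)\leqslant\bM\Big(1+\frac2\beta\ln^+|x_0(0)|\Big)^\nu<\infty.
$$
Thus $x(0)$ belongs a.s.\ to the Banach space with norm $\sup_k\re^{-\beta|k|}|x_k|$. The operator norm of a kernel on this space does not exceed $\|\cdot\|_{1,\beta}$. Therefore, $x(t):=\re^{tA}x(0)$ gives a canonical trajectory with $x_j(t)\to0$ a.s., and the assertion follows from (\ref{traj}).
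\end{proof}

\section{Invariant States Below the Critical Order}
\label{sec:main}

Consider one mode and one field mode per site, with $\Theta=\frac12\bJ$, $M=I$ and $R_\ell=a_\ell\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, where $a_\ell=a_{-\ell}$ are real. Then (\ref{dX}) gives
\begin{equation}
\label{Aa}
A=\begin{bmatrix}a-1&0\\0&-a-1\end{bmatrix},\qquad B=\bJ,
\end{equation}
where $1$ is the identity kernel. This network of damped oscillators with squeezing interactions is stable if $\|a\|_1<1$.

We turn periodic functions into homogeneous fields by a random translation. Given periods $L_1,L_2,\ldots$, each dividing the next, let $\omega$ be a consistent sequence of uniformly distributed residues in $\mZ^\nu/L_i\mZ^\nu$. If $f$ has one of these periods, then $(f(\omega+j))_{j\in\mZ^\nu}$ is a homogeneous random field, and so is any a.s.\ limit of such fields. We use the same letter for the function and the field.

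\begin{theorem}
\label{th:main}
For any $\nu\geqslant1$ and $\delta\in(0,1)$, there exist a real even superexponentially decaying kernel $a$ with $\|a\|_1\leqslant\delta$ and a homogeneous random field $f\geqslant1$ with the following properties.
\begin{enumerate}
\item[(a)] $\bM(\ln f(0))^\alpha<\infty$ for every $0<\alpha<\nu$.
\item[(b)] Almost surely, for all $j\in\mZ^\nu$, $T>0$ and $t\in\mC$,
\begin{equation}
\label{eig}
\sum_k\max_{|s|\leqslant T}|(\re^{sa})_{j-k}|\,f(k)<\infty,\qquad
\sum_k(\re^{ta})_{j-k}f(k)=\re^tf(j).
\end{equation}
\end{enumerate}
Consequently, the stable network (\ref{Aa}) has a continuum of homogeneous non-Gaussian states which have logarithmic moments of every order less than $\nu$ and whose canonical trajectories are constant.
\end{theorem}

The idea is that a rare large displacement and a weak long range coupling can together act as a prescribed forcing term at most sites. Nesting this effect produces forcing terms with any power of $t$.

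We write $*$ for convolution and denote by $\cK$ the set of real even finitely supported kernels. For a periodic function $g$, let $d(g)$ be the average of $\min(1,|g|)$ over a period. This quantity is subadditive, and $d(Cg)\leqslant Cd(g)$ for $C\geqslant1$. For a function $y(t,j)$, entire in $t$, put
$$
|y|_T(j):=\max_{t\in\mC,\ |t|\leqslant T}|y(t,j)|.
$$
In particular, $|\re^{ta}|_T$ is a nonnegative kernel. The power series shows that
\begin{equation}
\label{cont}
\big\|\,|\re^{ta'}-\re^{ta}|_T\big\|_1\leqslant\re^{T\|a\|_1}\big(\re^{T\|a'-a\|_1}-1\big).
\end{equation}
Hence, for bounded $g$, both $\re^{ta}*g$ (with $|t|\leqslant T$) and $|\re^{ta}|_T*g$ depend continuously on $a\in\ell^1$ in the uniform norm. The field $f$ will be built from the functions
$$
h_L:=H_L\one_{L\mZ^\nu},\qquad H_L:=\exp\big(L\sqrt{\ln L}\big).
$$

\begin{lemma}
\label{lem:app}
Suppose $a\in\cK$, and $c$ is a real even function with an odd period $L_0$. Let $p\geqslant1$ be an integer, $0\leqslant T\leqslant T'$, $\beta\geqslant0$ and $\eta>0$. Then there are arbitrarily large odd multiples $L$ of $L_0$ for which some $a'\in\cK$ satisfies $\|a'-a\|_{1,\beta}<\eta$ and
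\begin{equation}
\label{app}
d\big(|\re^{ta'}*h_L-t^p\re^{ta}*c|_{T'}\big)<\eta,\qquad
d\big(|\re^{ta'}|_T*h_L-|t^p\re^{ta}*c|_T\big)<\eta.
\end{equation}
\end{lemma}

\begin{proof}
First let $p=1$. Put $b:=H_L^{-1}c\one_{Q_L}\in\cK$ and $a':=a+b$, and let $L\to\infty$ through the odd multiples of $L_0$. Then $\|b\|_{1,\beta}\leqslant\|c\|_\infty L^\nu\re^{\beta L}/H_L\to0$. Also,
\begin{equation}
\label{exp}
\re^{ta'}=\re^{ta}+t\re^{ta}*b+\rho(t),\qquad
H_L\big\|\,|\rho|_{T'}\big\|_1=O(H_L\|b\|_1^2)=O(L^{2\nu}/H_L)\to0.
\end{equation}
Let $a$ be supported in $K_\varrho$ with $\varrho\geqslant1$, and put $r:=L(\ln L)^{-1/4}$. For large $L$,
$$
\tau:=\sum_{|\ell|>r}|\re^{ta}|_{T'}(\ell)\leqslant\sum_{N>r/\varrho}\frac{(T'\|a\|_1)^N}{N!}\leqslant\exp\Big(-\frac{r\ln r}{2\varrho}\Big).
$$
Since $r\ln r\sim L(\ln L)^{3/4}$, it follows that $H_L\tau\to0$.

Call a site $j$ regular if $j+K_r$ avoids $L\mZ^\nu$ and lies in a single tile $k_0+Q_L$, where $k_0=k_0(j)\in L\mZ^\nu$. The other sites have density $O(r/L)\to0$. For $k\in L\mZ^\nu$, the periodicity of $c$ gives
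$$
H_L(\re^{ta}*b)_{j-k}=\sum_{\ell\in k+Q_L}(\re^{ta})_{j-\ell}\,c(\ell).
$$
Together with (\ref{exp}), this shows that, uniformly over regular $j$,
$$
\sum_{k\in L\mZ^\nu}\max_{|t|\leqslant T'}\big|H_L(\re^{ta'})_{j-k}-\delta_{kk_0}\,t(\re^{ta}*c)(j)\big|
\leqslant H_L\tau+2T'\|c\|_\infty\tau+o(1)\to0.
$$
The left-hand side bounds the moduli at $j$ of both functions in (\ref{app}), which proves the case $p=1$.

For $p>1$, apply the assertion for $p-1$ with a tolerance $\eta'$, obtaining $a''$ and $L''$. Then apply the case $p=1$ to the kernel $a''$ and the function $h_{L''}$ with the same tolerance. Since
$$
d\big(|t\re^{ta''}*h_{L''}-t^p\re^{ta}*c|_{T'}\big)\leqslant(1+T')\eta',
$$
the triangle inequality gives the assertion if $(2+T')\eta'<\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Starting from $a^{(0)}:=0$ and the constant function $f_0:=1$, we construct kernels $a^{(s)}\in\cK$ and even periodic functions $f_s$. Each difference $f_{s+1}-f_s$ will be a finite sum of functions $h_L$. All periods are odd, and each is a proper divisor of the next one chosen. We require that
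\begin{equation}
\label{inc}
\|a^{(s+1)}-a^{(s)}\|_{1,s}<2^{-s-1}\delta
\end{equation}
and
\begin{align}
\label{I}
d\big(|\re^{t(a-1)}*f_s-f_s|_{3s}\big)&<2^{-s}\re^{-s}&&\text{for }a=a^{(s)},a^{(s+1)},\ldots,\\
\label{II}
d\big(|\re^{ta}|_s*(f_{s+1}-f_s)\big)&<2^{1-s}&&\text{for }a=a^{(s+1)},a^{(s+2)},\ldots.
\end{align}
By (\ref{cont}), each of (\ref{I}), (\ref{II}) defines an open set of kernels in $\ell^1$. It thus suffices to secure it for the first kernel listed and to make all later changes small enough. For $s=0$, (\ref{I}) is trivial.

Suppose $a^{(s)}$ and $f_s$ have been constructed. Define the even periodic functions $c_p:=\frac1{p!}(1-a^{(s)})^p*f_s$, where the power is a convolution power, and put
$$
v_p(t):=t^p\re^{ta^{(s)}}*c_p,\qquad y(t):=\re^{t(a^{(s)}-1)}*f_s.
$$
Then $\sum_{p\geqslant0}v_p(t)=\re^tf_s$, uniformly over the sites and over bounded sets of $t$. Moreover, $v_p(t)=\re^t(-t)^p\partial_t^py(t)/p!$. For $s\geqslant1$, Cauchy's estimate for $y-f_s$ on discs of radius $2s$ gives $|v_p|_s\leqslant2^{-p}\re^s|y-f_s|_{3s}$ for all $p\geqslant1$. For $s=0$, both sides of this inequality vanish. Hence, by (\ref{I}),
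\begin{equation}
\label{cauchy}
d\Big(\sum_{p\geqslant1}|v_p|_s\Big)<2^{-s}.
\end{equation}

Put $T':=3(s+1)$, fix a small $\eta>0$, and choose $N\geqslant1$ so that $|\sum_{p>N}v_p|_{T'}<\eta$ at all sites. Apply Lemma~\ref{lem:app} successively for $p=1,\ldots,N$, with $T=\beta=s$, to the current kernel and the function $c_p$. Denote the resulting functions $h_L$ by $h^{[1]},\ldots,h^{[N]}$, and the last kernel by $a^{(s+1)}$.

The functions $c_p$ are fixed before the first application, and $h^{[p]}$ is fixed before the $(p+1)$th. In view of (\ref{cont}), the tolerances can therefore be chosen in turn so small that (\ref{inc}) holds, the earlier instances of (\ref{I}), (\ref{II}) persist, and
\begin{gather*}
d\big(|\re^{ta^{(s+1)}}*f_s-v_0|_{T'}\big)<\eta,\\
d\big(|\re^{ta^{(s+1)}}*h^{[p]}-v_p|_{T'}\big)<\frac\eta N,\qquad
d\big(|\re^{ta^{(s+1)}}|_s*h^{[p]}-|v_p|_s\big)<\frac\eta N
\end{gather*}
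for $p=1,\ldots,N$. Let $f_{s+1}:=f_s+\sum_{p=1}^Nh^{[p]}$. By taking the first new period large, we also have $d(f_{s+1}-f_s)<\eta$. Summing these inequalities and using (\ref{cauchy}), we obtain
$$
d\big(|\re^{ta^{(s+1)}}|_s*(f_{s+1}-f_s)\big)<2^{-s}+\eta,\qquad
d\big(|\re^{ta^{(s+1)}}*f_{s+1}-\re^tf_s|_{T'}\big)<3\eta.
$$
The first bound gives (\ref{II}) for small $\eta$. By the second, the left-hand side of (\ref{I}) at level $s+1$ is at most $(3\re^{T'}+1)\eta$. A small enough $\eta$ thus completes the induction.

By (\ref{inc}), the kernels converge in every norm $\|\cdot\|_{1,\beta}$ to a real even kernel $a$ with $\|a\|_1\leqslant\delta$. This kernel satisfies the nonstrict versions of (\ref{I}), (\ref{II}) for all $s$. The randomly translated functions $f_s$ increase to
\begin{equation}
\label{f}
f=1+\sum_{i\geqslant1}H_{L_i}\one_{L_i\mZ^\nu},
\end{equation}
where the lattices $L_i\mZ^\nu$ are nested and $L_i\geqslant3^i$. The $i$th term is nonzero at a given site with probability $L_i^{-\nu}$. Hence $f$ is finite a.s., and
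$$
\bM(\ln f(0))^\alpha\leqslant\sum_{i\geqslant1}L_i^{-\nu}\big(\ln(1+iH_{L_i})\big)^\alpha<\infty,\qquad0<\alpha<\nu.
$$
This proves (a).

By (\ref{II}), $\sum_sd(|\re^{ta}|_T*(f_{s+1}-f_s))<\infty$ for every $T$. Therefore, the series $\sum_s|\re^{ta}|_T*(f_{s+1}-f_s)$ of finite nonnegative terms converges a.s.\ at every site, which is the first relation in (\ref{eig}). By dominated convergence, $\re^{ta}*f_s\to\re^{ta}*f$ a.s., locally uniformly in $t$. The second relation now follows from (\ref{I}), and (b) is proved.

Cauchy's estimate gives $|a_\ell|\leqslant|\re^{ta}|_1(\ell)$, so that $a*f$ converges absolutely. Termwise differentiation of (\ref{eig}) at $t=0$ yields $a*f=f$. Thus, for any $\theta>0$, the field $\xi:=(\theta f,0)^\rT$ satisfies $A\xi=0$ and $\re^{tA}\xi=\xi$, and (\ref{disp}) is a constant canonical trajectory. The resulting states are distinct from each other and from $\phi_*$, since $\phi_*$ has no zeros and $\theta f(0)$ has essential infimum $\theta$. They have the stated moments by (a). By Theorem~\ref{th:log}, they have no logarithmic moment of order $\nu$, so they are not Gaussian.
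\end{proof}

\section{Rapidly Decaying Perturbations of Finite Range Networks}
\label{sec:dense}

We now allow all trajectories from Definition~\ref{def:traj}. Those constructed in this section come from operator solutions of (\ref{dX}) with an absolutely convergent drift. We do not assert that they are canonical.

\begin{theorem}
\label{th:dense}
Suppose the network (\ref{dX}) is stable and its drift matrix has finite range. Let $w:\mZ^\nu\to[1,\infty)$ and $\delta>0$ be arbitrary. Then there is a real even kernel $r$ with $\sum_\ell w(\ell)|r_\ell|\leqslant\delta$ such that the network with the energy matrices $R_\ell+r_\ell I_n$ and the same $M$ is stable and has the following properties, with $\phi_*$ its Gaussian invariant QCF.
\begin{enumerate}
\item[(a)] For any homogeneous $\mR^n$-valued random field $\eta$, the state $\phi_*(u)\bM\re^{iu^\rT\eta}$ is a limit, in trace norm on every finite fragment, of invariant states with homogeneous trajectories.
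\item[(b)] For any $\tau>0$, there is a homogeneous trajectory with least period $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Stability is an open condition in $\|\cdot\|_1$, so we may decrease $\delta$ to preserve it. Let the original drift matrix $A^{(0)}$ be supported in $Q_{L_0}$, and put $L_m:=3^mL_{m-1}$ for $m\geqslant1$. Define
$$
\Gamma_m:=\one_{L_{m-1}\mZ^\nu\cap Q_{L_m}},\qquad\chi_m:=\one_{Q_{L_{m-1}}+L_m\mZ^\nu}.
$$
The translates of $Q_{L_{m-1}}$ by the support of $\Gamma_m$ tile $Q_{L_m}$. Hence
\begin{equation}
\label{tile}
\Gamma_m*(\chi_mg)=g\qquad\text{for every $L_{m-1}$-periodic }g.
\end{equation}
Starting from $C_0:=1$, choose $\veps_m>0$ and define $A^{(m)}$, $C_m$ recursively so that
\begin{gather*}
\veps_m\sum_{\ell\in Q_{L_m}}w(\ell)\leqslant2^{-m}\delta,\qquad
2\veps_m\|\Theta\|L_m^\nu C_{m-1}\leqslant2^{-m},\\
A^{(m)}:=A^{(m-1)}+2\veps_m\Theta\Gamma_m,\qquad
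C_m:=C_{m-1}\Big(1+\frac{\|\Theta^{-1}\|}{2\veps_m}\big(\|A^{(m-1)}\|_1+m\big)\Big).
\end{gather*}
The kernel $r:=\sum_m\veps_m\Gamma_m$ satisfies the required bound, and the new drift matrix is $A=\lim A^{(m)}$.

Let $\lambda\in\mR$, let $p\geqslant\max(1,|\lambda|)$ be an integer, and let $f_p$ be any $L_p$-periodic $\mC^n$-valued function. We will modify $f_p$ on a sparse set to obtain a solution of $Af=i\lambda f$. Put $D_m:=A^{(m)}-i\lambda I$, $y_p:=f_p$, $g_p:=D_pf_p$ and, for $m>p$,
$$
y_m:=-(2\veps_m\Theta)^{-1}\chi_mg_{m-1},\qquad f_m:=f_{m-1}+y_m,\qquad g_m:=D_mf_m.
$$
These functions are $L_m$-periodic, and $\sum_{k=p}^m\|y_k\|_\infty\leqslant C_m\|f_p\|_\infty$ by induction. By (\ref{tile}), $2\veps_m\Theta\Gamma_m*y_m=-g_{m-1}$, so that
$$
g_m=D_{m-1}y_m+2\veps_m\Theta\Gamma_m*f_{m-1}.
$$
The second term is bounded by $2^{-m}\|f_p\|_\infty$. The first term and $y_m$ vanish outside the set $F_m:=Q_{L_{m-1}}+Q_{L_{m-1}}+L_m\mZ^\nu$, whose density is at most $2\cdot3^{-m}$.

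After the random translation, each site belongs a.s.\ to finitely many $F_m$. Hence $f:=\lim f_m$ exists and $\sum_m|g_m|<\infty$ at every site a.s. Since $\chi_m$ has density $3^{-m\nu}$,
\begin{equation}
\label{close}
\bP\big(f(j)\ne f_p(j)\big)\leqslant\sum_{m>p}3^{-m}=\tfrac12\,3^{-p}.
\end{equation}

To verify absolute convergence, put $d_p(\ell):=\|(D_p)_\ell\|$ and $d_k:=2\veps_k\|\Theta\|\Gamma_k$ for $k>p$. Split the sum $\sum_{k,m\geqslant p}d_k*|y_m|$ into three parts. The terms with $k<m$ vanish outside $F_m$, so only finitely many of them contribute at a given site. For each $k$, the terms with $m<k$ total at most $2^{-k}\|f_p\|_\infty$. The term with $k=m>p$ is at most $\|\Theta\|\|\Theta^{-1}\||g_{m-1}|$ by (\ref{tile}). The sum is therefore finite a.s. It follows that $Af$ converges absolutely and $(A-i\lambda I)f=\lim g_m=0$. Thus $\xi(t):=\mathrm{Re}(\re^{i\lambda t}f)$ gives a homogeneous trajectory (\ref{disp}).

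For (a), take $\lambda=0$, sample $\eta$ independently of the random translation, and let $f_p$ be the periodic extension of the restriction of $\eta$ to $Q_{L_p}$. The construction is linear, and hence measurable, in $f_p$. A translate of a fixed finite set $G$ lies in a single tile with probability tending to one as $p\to\infty$. By (\ref{close}) and the homogeneity of $\eta$, the law of $f$ on $G$ tends to that of $\eta$ in total variation. The corresponding mixtures of displaced density operators then converge in trace norm.

For (b), take $\lambda=2\pi/\tau$ and let $f_p$ be a constant real vector $v\ne0$. By (\ref{close}), the law of $\xi_0(t)$ has an atom of mass greater than $\frac12$ at $v\cos\lambda t$. Hence (\ref{disp}) has least period $\tau$.
\end{proof}

\section{Convergence in the Finite Range Case}
\label{sec:fin}

A homogeneous trajectory is \emph{tight} if the distributions of the entries of $X_0$ in the states $\phi(t,\cdot)$, $t\geqslant0$, form a tight family. The quadratic form in (\ref{traj}) is bounded uniformly in $t$, and tightness is equivalent to equicontinuity of characteristic functions at the origin. Hence this is the same as tightness of $x_0(t)$, $t\geqslant0$. Constant, periodic and convergent trajectories are tight.

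The trajectory is \emph{exponentially bounded} if, for some $b>0$,
\begin{equation}
\label{expb}
\lim_{T\to\infty}\bP\Big(\max_{0\leqslant t\leqslant T}|x_0(t)|>\re^{bT}\Big)=0.
\end{equation}
This condition concerns a single site and involves no moments. It holds for the trajectories of Sections~\ref{sec:main} and \ref{sec:dense}, because there $\xi_0(t)$ is bounded in $t$, while $\bM\max_{t\leqslant T}|(\re^{tA}g)_0|\leqslant\re^{T\|A\|_1}\bM|g_0|$.

\begin{theorem}
\label{th:fin}
Suppose the network is stable and $A$ has finite range. Consider a tight homogeneous trajectory and, if $\nu\geqslant2$, assume that it is exponentially bounded. Then $\phi(t,u)\to\phi_*(u)$ as $t\to\infty$ for every finitely supported $u$. In particular, if the trajectory is constant or periodic, then $\phi(t,\cdot)=\phi_*$ for all $t$.
\end{theorem}

The proof is given in Appendix~\ref{app:fin}. The theorem shows that the constructions of Sections~\ref{sec:main} and \ref{sec:dense} need couplings of infinite range. Tightness cannot be omitted from it, and the order $\nu$ in Theorem~\ref{th:log} is optimal for convergence even with nearest neighbour coupling, as the next example shows.

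\begin{example}
In (\ref{Aa}), let $a$ equal $\frac1{4\nu}$ at the $2\nu$ nearest neighbours of the origin and vanish elsewhere. Put $L_i:=2^{2^i}$ for $i\geqslant1$. Let the $f(k)$ be independent, with $f(k)=\re^{5\nu L_i}$ with probability $L_i^{-\nu}$, and $f(k)=0$ with the remaining probability. All logarithmic moments of order less than $\nu$ are finite.

The $i$th value occurs in $K_{L_i/i^2}$ with probability at most $(3/i^2)^\nu$. By the Borel--Cantelli lemma, $\ln^+f(k)=o(|k|\ln|k|)$ a.s. Since $|\re^{ta}|_T(k)\leqslant\sum_{N\geqslant|k|}T^N/N!$, the field $\xi(t):=(\re^{t(a-1)}*f,0)^\rT$ gives a canonical trajectory (\ref{disp}).

At $t=4\nu L_i$, the nonnegative kernel $\re^{ta}$ satisfies $(\re^{ta})_k\geqslant\prod_{s=1}^\nu L_i^{|k_s|}/|k_s|!\geqslant1$ on $K_{L_i}$. The $i$th value occurs in this cube with probability at least $1-\re^{-1}$, and then $|\xi_0(t)|\geqslant\re^{\nu L_i}$. Hence the trajectory is not tight and does not converge to any state.
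\end{example}

\section{Conclusion}
\label{sec:conc}

For homogeneous states and exponentially decaying couplings, the convergence theorem of \cite{VP} extends to logarithmic moments whose order is the dimension of the lattice. We have shown that at every smaller order even the uniqueness of the invariant state can fail, although the network is stable and the evolution formula remains absolutely convergent. For general solutions of the QSDEs, nonuniqueness and persistent oscillations arise from arbitrarily weak and arbitrarily fast decaying perturbations of any stable finite range network. Finite range itself excludes them for homogeneous trajectories of chains, and for exponentially bounded homogeneous trajectories in all dimensions. Whether (\ref{expb}) can be removed from Theorem~\ref{th:fin} for $\nu\geqslant2$ is not settled here.

\appendix

\section{Polynomial Multipliers}
\label{app:poly}

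Let $(S^\ell z)_j:=z_{j-\ell}$, and let $q=\sum_\ell q_\ell S^\ell$ be a finite sum whose coefficients are commuting linear operators acting on the time variable. If $qz=0$ and $p$ is a polynomial in the site variable, then
$$
q(pz)=\sum_\ell(S^\ell p-p)\,q_\ell S^\ell z.
$$
Each $q_\ell S^\ell z$ is annihilated by $q$, and $S^\ell p-p$ has smaller degree than $p$. By induction (compare \cite{BR}),
\begin{equation}
\label{nil}
q^{k+1}(pz)=0\qquad\text{if }\deg p\leqslant k.
\end{equation}

Next, let $k\geqslant1$. The Taylor polynomial of $\kappa^{-k}$ of degree $k$ at $\kappa=1$ is $\sum_{s=0}^k\binom{k+s-1}{s}(1-\kappa)^s$. Multiplying it by $\kappa^k$ gives a polynomial identity
\begin{equation}
\label{id}
1-\sum_{s=k}^{2k}\gamma_s\kappa^s=\pi_k(\kappa)(1-\kappa)^{k+1},\qquad
\deg\pi_k=k-1,\qquad\sum_s|\gamma_s|\leqslant2^k\binom{2k}{k}\leqslant8^k.
\end{equation}

\begin{lemma}
\label{lem:poly}
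Fix an integer $\varrho\geqslant1$. Let an integer $k\geqslant1$, a number $\mu>0$ and homogeneous nonnegative random fields $U$, $V$ depend on a parameter $T$. Suppose that a.s., for all real polynomials $p$ of total degree at most $k$,
\begin{equation}
\label{UV}
|p(j)|V_j\leqslant\max_{\ell\in K_{4k\varrho}}|p(\ell)|U_\ell,\qquad j\in K_{2k\varrho}.
\end{equation}
If $\bP(U_0>\mu)\to0$ as $T\to\infty$, then $\bP(V_0>\re^k\mu)\to0$.
\end{lemma}

\begin{proof}
Let $0<\theta<1/\nu$ be so small that $(16\re\varrho/\theta)^{\nu\theta}\leqslant\re$, and put $m:=\lfloor\theta k\rfloor$. Let $\fB:=\{\ell\in K_{4k\varrho}:U_\ell>\mu\}$. By Markov's inequality, $\#\fB\leqslant(\theta k)^\nu$ outside an event of probability at most $(9\varrho/\theta)^\nu\bP(U_0>\mu)$. In that case $\#\fB<(m+1)^\nu$, so some nonzero polynomial $p$ of degree at most $m$ in each variable vanishes on $\fB$. Normalise it by $\max_{K_{4k\varrho}}|p|=1$.

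By Lagrange interpolation, the maximum modulus on $[-4k\varrho,4k\varrho]$ of a univariate polynomial of degree at most $m$ exceeds its maximum modulus at any $m+1$ distinct integers of this interval by a factor of at most
$$
\Lambda:=\sum_{s=0}^m\frac{(8k\varrho)^m}{s!(m-s)!}=\frac{(16k\varrho)^m}{m!}\leqslant(16\re\varrho/\theta)^{\theta k}\leqslant\re^{k/\nu}.
$$
Apply this to one coordinate at a time, starting from a site where $|p|=1$. It follows that $|p|\geqslant\Lambda^{-\nu}\geqslant\re^{-k}$ at no fewer than $(4k\varrho+1-m)^\nu$ sites of $K_{2k\varrho}$. These form a fraction of at least $1-\nu\theta$ of the cube, and $V_j\leqslant\re^k\mu$ at each of them by (\ref{UV}). Averaging over $K_{2k\varrho}$ gives
$$
\bP(V_0>\re^k\mu)\leqslant\nu\theta+(9\varrho/\theta)^\nu\,\bP(U_0>\mu).
$$
Let $T\to\infty$ and then $\theta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{th:fin}}
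\label{app:fin}

Let $z_j(t)$ be a fixed one of the $n$ entries of $x_j(t)$. By (\ref{traj}) and homogeneity, it suffices to prove that $z_0(T)\to0$ in probability. Since $A$ has finite range, the paths are infinitely differentiable. Put $U_j:=\max_{0\leqslant t\leqslant T}|z_j(t)|$.

\medskip\noindent\emph{Step 1: polynomial approximation in time.}
Multiplying $(\partial_t-A)x=0$ by the adjugate matrix gives $qz=0$, where
$$
q:=\det(\partial_tI_n-A)=\partial_t^n-\sum_{s=1}^nq^{(s)}\partial_t^{n-s}.
$$
The $q^{(s)}$ are scalar kernels supported in some $K_\varrho$, $\varrho\geqslant1$. Let $\cV$ be integration from $0$ to $t$, and put $\kappa:=\sum_sq^{(s)}\cV^s$. Since $\partial_t\cV$ is the identity, $\partial_t^{2nk}\pi_k(\kappa)(1-\kappa)^{k+1}$ is a differential operator divisible by $q^{k+1}$. By (\ref{nil}) and (\ref{id}), if $\deg p\leqslant k$, then
$$
pz-\sum_{s=k}^{2k}\gamma_s\kappa^s(pz)
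$$
is at each site a polynomial in $t$ of degree less than $2nk$.

Let $C_0:=\max(1,\sum_s\|q^{(s)}\|_1)$. For $k\leqslant s\leqslant2k$, the operator $\kappa^s$ is a combination of the operators $S^\ell\cV^m$ with $|\ell|\leqslant2k\varrho$ and $m\geqslant k$, whose coefficients have absolute sum at most $C_0^{2k}$. If $k\geqslant T$, the norm of $\cV^m$ on $C[0,T]$ is at most $T^m/m!\leqslant(\re T/k)^k$. Let $\Delta_j(k)$ be the distance in $C[0,T]$ from $z_j$ to the polynomials of degree less than $2nk$. With $C_1:=8\re C_0^2$, we obtain
\begin{equation}
\label{Delta}
|p(j)|\Delta_j(k)\leqslant\Big(\frac{C_1T}{k}\Big)^k\max_{\ell\in K_{4k\varrho}}|p(\ell)|U_\ell,\qquad j\in K_{2k\varrho},\quad\deg p\leqslant k,\quad k\geqslant T.
\end{equation}

\medskip\noindent\emph{Step 2: use of tightness.}
There are positive numbers $\beta_T\to0$ with $\sup_t\bP(|z_0(t)|>T)\leqslant\beta_T^2$. Let $F$ be the set of sites $j$ for which $\{t\in[0,T]:|z_j(t)|>T\}$ has measure greater than $\beta_TT$. Then $\bP(0\in F)\leqslant\beta_T$.

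By the Remez inequality \cite[Theorem 5.1.1]{BE}, a real polynomial of degree at most $N$, bounded by $1$ on a subset of $[0,T]$ of measure at least $(1-\beta)T$, is bounded on $[0,T]$ by the value of the $N$th Chebyshev polynomial at $\frac{1+\beta}{1-\beta}$. This value is at most $\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^N$. Hence there are numbers $\theta_T\to0$, independent of $k$, such that
\begin{equation}
\label{remez}
j\notin F,\quad\Delta_j(k)\leqslant1\quad\Longrightarrow\quad U_j\leqslant1+(T+1)\re^{\theta_Tk}.
\end{equation}

\medskip\noindent\emph{Step 3: exponential boundedness for $\nu=1$.}
Put $k_s:=2^s\lceil C_1\re^{16\varrho+2}T\rceil$ for $s\geqslant0$. Let $T$ be so large that the bound in (\ref{remez}) is at most $\re^k$ for all $k\geqslant T$. Since $U_0$ is finite a.s., there is $N$ with $\bP(U_0>\re^{k_N})\leqslant\beta_T$. The set $\fB:=F\cup\{j:U_j>\re^{k_N}\}$ is homogeneous, and $\bP(0\in\fB)\leqslant2\beta_T$. Apply the maximal ergodic inequality \cite{K} to the two half-lines. It shows that, with probability at least $1-36\varrho\beta_T$,
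\begin{equation}
\label{max}
\#(\fB\cap K_r)\leqslant\frac{\#K_r}{9\varrho}\qquad\text{for all }r\geqslant0.
\end{equation}
On this event, we claim that $U_j\leqslant\re^{k_s}$ for all $j\in K_{2k_s\varrho}\setminus\fB$ and $s=N,N-1,\ldots,0$. For $s=N$, this follows from the definition of $\fB$.

Suppose the claim holds for $s+1$, and write $k:=k_s$. By (\ref{max}), the polynomial $p(j):=\prod_{\ell\in\fB\cap K_{4k\varrho}}(j-\ell)$ has degree $m\leqslant k$. It is bounded by $(8k\varrho)^m$ on $K_{4k\varrho}$. If an integer $j\notin\fB$ has $m'$ roots to its left, then $|p(j)|\geqslant m'!(m-m')!\geqslant2^{-m}m!$. Thus, for $j\in K_{2k\varrho}\setminus\fB$, (\ref{Delta}) gives
$$
\Delta_j(k)\leqslant\Big(\frac{C_1T}{k}\Big)^k\frac{(16k\varrho)^m}{m!}\,\re^{2k}\leqslant\Big(\frac{C_1T\re^{16\varrho+2}}{k}\Big)^k\leqslant1.
$$
Now (\ref{remez}) proves the claim for $s$. Taking $r=0$ in (\ref{max}) shows that $0\notin\fB$. Hence $\bP(U_0>\re^{k_0})\to0$.

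\medskip\noindent\emph{Step 4: from exponential to subexponential growth.}
By Step 3 or by (\ref{expb}), we have $\bP(U_0>\re^{bT})\to0$ for some $b>0$. Put $k:=\lceil\max(b,\re^2C_1)T\rceil$. In view of (\ref{Delta}), Lemma~\ref{lem:poly} applies with $V_j:=(k/(C_1T))^k\Delta_j(k)$ and $\mu:=\re^{bT}$. With probability tending to one,
$$
\Delta_0(k)\leqslant(\re C_1T/k)^k\re^{bT}\leqslant1.
$$
Since $k=O(T)$, it follows from (\ref{remez}) that
\begin{equation}
\label{sub}
\frac1T\ln^+U_0\to0\qquad\text{in probability}.
\end{equation}

\medskip\noindent\emph{Step 5: use of stability.}
Let $G(s)$ be the kernel $\re^{sA}$ truncated to $K_r$. Integrating the derivative of $G(s)x(t-s)$ in $s$, which involves only finite sums, gives
$$
x(t)=G(\tau_0)x(t-\tau_0)+\int_0^{\tau_0}\big(G(s)A-G'(s)\big)x(t-s)\rd s,\qquad t\geqslant\tau_0.
$$
By (\ref{decay}), $\|G(\tau_0)\|_1$ is small for large $\tau_0$, uniformly in $r$. For fixed $\tau_0$, we have $\|G(s)A-G'(s)\|_1\to0$ uniformly on $[0,\tau_0]$ as $r\to\infty$. Thus $x=\mathcal G*x$ for $t\geqslant\tau_0$, where $\mathcal G$ is an $n\times n$ matrix of compactly supported measures on $\mZ^\nu\times[0,\tau_0]$ whose total variations can be made arbitrarily small.

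These measures commute under convolution. Multiplying by the adjugate of $I_n-\mathcal G$ shows that $z=\kappa*z$ for $t\geqslant\tau:=n\tau_0$, where now $\kappa:=1-\det(I_n-\mathcal G)$. Fix $\tau_0$ and $r$ so that the total variation of $\kappa$ is at most $\re^{-3}/8$. Its support lies in $K_{\varrho'}\times[0,\tau]$ for some integer $\varrho'\geqslant1$.

Let $k:=\lfloor T/(2\tau)\rfloor$ and $\deg p\leqslant k$. With $q:=1-\kappa$, the identity (\ref{nil}) holds for $t\geqslant(k+1)\tau$. Hence, by (\ref{id}), $pz=\sum_{s=k}^{2k}\gamma_s\kappa^s*(pz)$ for $t\geqslant2k\tau$, and in particular at $t=T$. Therefore,
$$
|p(j)z_j(T)|\leqslant\re^{-3k}\max_{\ell\in K_{4k\varrho'}}|p(\ell)|U_\ell,\qquad j\in K_{2k\varrho'}.
$$
By (\ref{sub}), $\bP(U_0>\re^k)\to0$. Lemma~\ref{lem:poly}, applied with $V_j:=\re^{3k}|z_j(T)|$ and $\mu:=\re^k$, gives $\bP(|z_0(T)|>\re^{-k})\to0$. Since $k\to\infty$, this completes the proof. \hfill$\blacksquare$

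\end{document}
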